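\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\STEER}{\textsc{Steer}}

\title{Beyond the Pilot: Replay Designs That Match the Oracle\\ Without Knowing the Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Showing that a human--AI workflow beats both the human alone and the agent alone requires costly replays of each baseline. The best division of the replay budget depends on the two gains, which are the quantities under test. Khosravi and Huo derive the oracle design for known gains and estimate it from a pilot, and the resulting rule can lose to Neyman allocation. Adaptive methods are known to recover the oracle as the error level vanishes, or up to constant factors. We show that the gains need not be learned at all. We propose \STEER, a feedback rule that never estimates a gain. In the Gaussian model it reaches the target power at the oracle's sample size with no remainder term. This holds for every level, target power, number of baselines and configuration of gains, even when the gains drift during the evaluation. Under drift, with uncorrelated comparisons, we prove that the guarantee is exactly minimax over adaptive designs and nonrandomized tests. For two independent comparisons sharing a budget, at level 5\% and power 80\%, every fixed allocation needs strictly more measurements than a corresponding feedback rule at every pair of positive gains. In that setting no pilot-based allocation attains the oracle guarantee, however large the pilot. For bounded outcomes and estimated variances, the guarantee holds up to an error that does not depend on the gains.
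\end{abstract}

\section{Introduction}

\paragraph{The design question.}
An organization that runs a human--AI workflow sees only that workflow's outcomes. To compare it with the human alone or the agent alone, it must pay to replay tasks. Khosravi and Huo \cite{kh} ask how to spend a replay budget when the workflow has to win both comparisons. With $\Delta_j$ the gain over baseline $j$, $\delta_j$ the required improvement and $\sigma_j^2(q)$ the variance under replay rule $q$, they show that
\begin{equation}
n\ \ge\ (z_{1-\alpha}+z_{1-\beta/2})^2\,\mathcal D,
\qquad
\mathcal D=\min_q\max_j\frac{\sigma_j^2(q)}{(\Delta_j-\delta_j)^2},
\label{eq:oracle}
\end{equation}
tasks give power $1-\beta$ at level $\alpha$ in the normal approximation. We call the minimizing rule the \emph{oracle}, because it depends on the gains.

\paragraph{The missing gains.}
Their \textsc{TEAM-Design} substitutes gains estimated from a pilot. But the design matters when the smaller gain is within a few standard errors of its threshold in the \emph{full} evaluation, and a small pilot cannot measure such a gain. They report that the rule trails Neyman allocation when the comparisons are balanced. They also report that a rule which keeps adapting has more power but makes too many false claims. This leaves a basic question.
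\begin{quote}
\emph{At an ordinary level such as 5\%, can a valid design that knows nothing about the gains deliver what the oracle promises?}
\end{quote}
It can. The design chooses replay probabilities to minimize a weighted sum of \emph{log} variances. On that scale an unknown gain is an additive constant and does not affect the minimizer. The weights depend only on how each test statistic is currently doing.

\paragraph{Related work.}
Sequential designs going back to Chernoff \cite{chernoff} learn the oracle allocation as $\alpha\to0$, and Kaufmann, Koolen and Garivier \cite{kkg} do this for testing whether all means exceed a threshold. With a fixed budget, thresholding-bandit algorithms come within constant factors of the oracle in the error exponent \cite{locatelli,ouhamma}. Ouhamma et al.\ \cite{ouhamma} also observe that adaptive rules can beat it. When the same task is scored by error exponents on both sides of the threshold, no algorithm matches the oracle everywhere \cite{degenne}. In best-arm identification, equal allocation is dominated in exponent with three or more Gaussian arms \cite{iqw}, but not with two Bernoulli arms \cite{wang}. For a fixed design, requiring every one-sided test to reject is valid \cite{berger82} and optimal among monotone tests \cite{laska}, though not among all tests \cite{berger89}. We know of no earlier design that attains \eqref{eq:oracle} at a fixed level without knowing the gains.

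Our ingredients have known sources. Combining standardized increments with fixed weights is how adaptive clinical trials keep their level \cite{fisher,lw}. Weighting by the gradient of a final success probability comes from boost-by-majority and drifting games \cite{freund,schapire}. Maximizing a weighted sum of logarithms is proportional fairness \cite{kelly}. Our converse uses F\"ollmer's drift representation of entropy \cite{lehec}, and resembles the product bound on cheating probabilities in coin flipping \cite{coin}.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{The oracle's guarantee needs no knowledge of the gains.} \STEER\ attains \eqref{eq:oracle} in the Gaussian model with no remainder. The result covers general classes of designs and monotone decision criteria (Theorem~\ref{thm:main}).
\item \textbf{The guarantee is exactly minimax.} When gains may drift, no adaptive design with a nonrandomized verdict guarantees more (Theorem~\ref{thm:opt}).
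\item \textbf{A uniformly better replay rule exists.} Every fixed split between two independent comparisons is dominated in required sample size (Theorem~\ref{thm:dom}). A pilot cannot replace feedback (Proposition~\ref{prop:pilot}).
\item \textbf{The result carries over to selective replay.} It holds for bounded outcomes and estimated variances, with an error uniform in the gains (Theorem~\ref{thm:finite}).
\end{itemize}

\paragraph{Paper organization.}
Sections~\ref{sec:problem} and~\ref{sec:steer} set up the model and the rule. Section~\ref{sec:theory} states the theorems and Section~\ref{sec:results} works out what they imply for budgets. All proofs are in Appendix~\ref{app:proofs}.

\section{Problem formulation}
\label{sec:problem}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $z_a=\Phi^{-1}(a)$, $z=z_{1-\alpha}$ and $h=\phi/\Phi$. Throughout, $0<\alpha,\beta<1/2$.

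\paragraph{Selective replay.}
We use the model of \cite{kh} with $K\ge2$ baselines, labeled $H$ and $A$ when $K=2$. Each of $n$ i.i.d.\ tasks has observed information $W$, an observed workflow outcome $T$, and hidden baseline outcomes $Y_j$. The gains are $\Delta_j=\E[T-Y_j]$. Under a rule $q$, the indicators $R_j\sim\mathrm{Bernoulli}\{q_j(W)\}$ are drawn independently, and $R_j=1$ reveals $Y_j$ at cost $c_j(W)$. The available rules form a class $\mathcal Q$ whose members satisfy $q_{\min}\le q_j\le1$ and $\E\sum_jc_j(W)q_j(W)\le B$, where $q_{\min}>0$. Given a predictor $\widetilde m_j$, the score
\begin{equation}
\psi_j=T-\widetilde m_j(W)-\frac{R_j}{q_j(W)}\{Y_j-\widetilde m_j(W)\}
\label{eq:score}
\end{equation}
has mean $\Delta_j$ and variance $\sigma_j^2(q)=\kappa_j+\E[s_j(W)/q_j(W)]$. Here $s_j$ is the predictor's conditional mean squared error and $\kappa_j=\Var(T-Y_j)-\E s_j(W)$. Since the draws are independent, $\Cov(\psi_j,\psi_k)=\Cov(T-Y_j,T-Y_k)$ for $j\ne k$. We assume that the minima over $\mathcal Q$ used below are attained and can be selected measurably, as holds for closed $\mathcal Q$, finitely many strata and positive variances.

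\paragraph{The Gaussian model.}
Formula \eqref{eq:oracle} rests on a normal approximation, whose sequential form is as follows. Let $t\in[0,1]$ be the fraction of tasks processed. Put $\theta_j=\sqrt n(\Delta_j-\delta_j)$, and describe a rule by its precisions $u_j=1/\sigma_j(q)$. The cumulative standardized scores follow
\begin{equation}
dZ_j(t)=\theta_j(t)\,u_j(t)\,dt+dM_j(t),\qquad Z(0)=0.
\label{eq:model}
\end{equation}
The $M_j$ are standard Brownian motions in a common filtration, with $d\langle M_j,M_k\rangle=C_{jk}(t)\,dt$. The correlations may depend on the design.

A \emph{design} chooses $u(t)\in\mathcal U$ as a predictable function of the path of $Z$. We allow any bounded set $\mathcal U\subset(0,\infty)^K$ on which $\sum_jp_j\log u_j$ has a maximizer for each positive $p$, measurable in $p$. The gains may be constant, or they may \emph{drift}, meaning that $\theta(t)$ is any predictable process with $\int_0^1\sum_j(\theta_ju_j)^2dt$ bounded by a constant. When $C=I$, Girsanov's theorem determines the law of $Z$. For other $C$, our statements apply to every solution of \eqref{eq:model}.

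A procedure has \emph{level} $\alpha$ if it declares the workflow superior with probability at most $\alpha$ whenever, for some $j$, $\theta_j(t)\le0$ for all $t$. A target $\mu\in(0,\infty)^K$ is \emph{reachable} if at every time
\begin{equation}
\text{there is }u^\star\in\mathcal U\text{ with }\theta_j(t)\,u_j^\star\ge\mu_j\text{ for all }j.
\label{eq:reach}
\end{equation}
The witness $u^\star$ is unknown, and may depend on the time and the path. For constant positive $\theta$, a common target $\mu_j=\bar\mu$ is reachable exactly when $n\ge\bar\mu^2\mathcal D$.

\paragraph{The split model.}
The basic example has $C=I$ and $\mathcal U=\{u>0:\sum_ju_j^2\le1\}$. Comparison $j$ receives a share $w_j=u_j^2$ of the budget, and its cost and variance are absorbed into $\theta_j$. This is the continuous-time form of the Gaussian acquisition study in \cite{kh}.

\section{\STEER}
\label{sec:steer}

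\paragraph{Valuing the current position.}
Let $g(Z(1))$ be the utility of the final statistics. We assume that $g$ is bounded, upper semicontinuous, nondecreasing in each coordinate, and not almost everywhere constant in any coordinate. Fix a target $\mu$ and a nonsingular reference correlation matrix $C^\circ$, which is $I$ unless stated otherwise. With $N\sim N(0,C^\circ)$, define
\begin{equation}
V(t,x)=\E\,g\bigl(x+(1-t)\mu+\sqrt{1-t}\,N\bigr).
\label{eq:V}
\end{equation}
This is the expected utility from position $x$ if an oracle supplied drift $\mu$ from now on. It does not involve the gains. For $t<1$ it is smooth and $\partial_jV>0$.

\paragraph{Choosing the replay probabilities.}
\STEER\ uses
\begin{equation}
p_j(t)=\frac{\mu_j\,\partial_jV(t,Z(t))}{\sum_k\mu_k\,\partial_kV(t,Z(t))},
\qquad
u(t)\in\operatorname*{arg\,max}_{u\in\mathcal U}\ \sum_jp_j(t)\log u_j .
\label{eq:rule}
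\end{equation}
In the split model the solution is simply $w_j=p_j$. Under selective replay, \eqref{eq:rule} minimizes $\sum_jp_j\log\sigma_j^2(q)$. The logarithm is concave, so a minimizer also minimizes the linearization at that point, which is a weighted sum of variances. Over all rules within budget, that is the problem solved by the clipped square-root rule of \cite{kh}. Their weight $\lambda_j/(\Delta_j-\delta_j)^2$ is replaced by $p_j/\sigma_j^2$.

\paragraph{Making the final decision.}
The workflow is declared superior when $Z_j(1)\ge z$ for all $j$. Two utilities suit this decision. Put $y_j=\{x_j+(1-t)\mu_j-z\}/\sqrt{1-t}$.
\begin{center}
\small
\begin{tabular}{lllll}
\toprule
Form & $g(x)$ & $V(t,x)$ & $p_j\propto$ & Default target $\bar\mu$\\
\midrule
Additive & $1-\sum_j\one\{x_j<z\}$ & $1-\sum_j\Phi(-y_j)$ & $\mu_j\phi(y_j)$ & $z+z_{1-\beta/K}$\\
Product & $\prod_j\one\{x_j\ge z\}$ & $\prod_j\Phi(y_j)$ & $\mu_jh(y_j)$ & $z+z_{(1-\beta)^{1/K}}$\\
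\bottomrule
\end{tabular}
\end{center}
Both defaults give $V(0,0)=1-\beta$. For a general target we write $\pi_\mu=\prod_j\Phi(\mu_j-z)$. Algorithm~\ref{alg} is the task-by-task version. A pilot enters it only through the predictors and the variance estimates $\widetilde\sigma_j^2(q)$.

\begin{algorithm}[ht]
\caption{\STEER\ for selective replay}
\label{alg}
\small
\begin{algorithmic}[1]
\Require Rules $\mathcal Q$; predictors $\widetilde m_j$; variance estimates $\widetilde\sigma_j^2(\cdot)$; a form and its default target $\bar\mu$; tolerance $\varepsilon$.
\State Set $Z_j=0$ for all $j$, and $r=\varepsilon\log(1/\varepsilon)$.
\For{$i=1,\dots,n$}
\State Set $y_j=\{Z_j+(1-i/n)\bar\mu-z-r\}/\sqrt{1-i/n+\varepsilon^2}$.
\State Set $p_j\propto\phi(y_j)$ (additive form) or $p_j\propto h(y_j)$ (product form).
\State Choose $q\in\mathcal Q$ minimizing $\sum_jp_j\log\widetilde\sigma_j^2(q)$, and draw the replays of task $i$ from $q$.
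\State Compute \eqref{eq:score} and add $(\psi_j-\delta_j)/\{\sqrt n\,\widetilde\sigma_j(q)\}$ to $Z_j$, for each $j$.
\EndFor
\State Declare the workflow superior if $\min_jZ_j\ge z$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}
\label{sec:theory}

We first show that \STEER\ matches the oracle and that this cannot be improved under drift. We then compare it with fixed and pilot-based allocations, and finally return to bounded outcomes.

\begin{theorem}[\STEER\ matches the oracle]
\label{thm:main}
In the Gaussian model, the decision $\min_jZ_j(1)\ge z$ has level $\alpha$ under every design. Suppose that $\mu$ is reachable and one of the following holds:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $C(t)=C^\circ$ and $g$ is any utility as in Section~\ref{sec:steer};
\item $C(t)$ is arbitrary and $g$ has the additive form;
\item $C(t)\ge C^\circ$ entrywise and $g$ has the product form.
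\end{enumerate}
Then the design \eqref{eq:rule} satisfies
\begin{equation}
\E\,g(Z(1))\ \ge\ \E\,g(\mu+N).
\label{eq:main}
\end{equation}
Moreover, if $C=C^\circ=I$ and $\rho\mu$ is reachable for some $\rho\ge1$, the product form has power at least
\begin{equation}
\Phi\bigl\{\Phi^{-1}(\pi_\mu)+(\rho-1)\min_j\mu_j\bigr\}.
\label{eq:curve}
\end{equation}
\end{theorem}

The right side of \eqref{eq:main} is the utility of an oracle that uses the gains to give comparison $j$ the signal $\mu_j$. A single rule earns it at all gains for which such an oracle exists. Case (i) includes other goals, such as passing at least $k$ comparisons or maximizing the number of rejections by Holm's procedure. By \eqref{eq:curve}, tasks beyond the oracle's requirement continue to raise the guaranteed power.

\begin{corollary}[The oracle's sample size suffices]
\label{cor:n}
Let the gains be constant and exceed their thresholds. With its default target, \STEER\ has level $\alpha$ and power at least $1-\beta$ whenever
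\begin{align}
n&\ge(z_{1-\alpha}+z_{1-\beta/K})^2\,\mathcal D&&\text{(additive form, any correlations)},\label{eq:nadd}\\
n&\ge(z_{1-\alpha}+z_{(1-\beta)^{1/K}})^2\,\mathcal D&&\text{(product form, nonnegative correlations)}.\label{eq:nprod}
\end{align}
\end{corollary}

For $K=2$, \eqref{eq:nadd} is exactly \eqref{eq:oracle}. If the gains drift, as they may when people learn to work with an agent, it is enough that the same inequality holds at each moment.

\begin{theorem}[No design guarantees more under drift]
\label{thm:opt}
Let $C=I$. Take any design and any verdict determined by the path of $Z$ that has level $\alpha$ under drifting gains.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every $\mu$, there are gains for which $\mu$ is reachable and the power is at most $\pi_\mu$.
\item If $\mu\ne\mu'$ and $\pi_\mu=\pi_{\mu'}$, there are gains for which \eqref{eq:reach} holds at each time for $\mu$ or for $\mu'$, and the power is strictly below $\pi_\mu$.
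\end{enumerate}
Part (a) also holds for designs that move budget across time, that is, for $u(t)\in\lambda(t)\,\mathcal U$ with predictable $\lambda>0$ and $\int_0^1\lambda^2dt\le1$.
\end{theorem}

The minimax power is therefore exactly $\pi_\mu$, and under drift the constant in \eqref{eq:nprod} is the smallest possible. No monotonicity is assumed of the competing test. Part (b) explains why a target has to be named: under drift, no design can serve two targets of equal power.

\begin{theorem}[Every fixed split is dominated]
\label{thm:dom}
Consider the split model with $K=2$, constant gains, $\alpha\le0.05$ and $\beta\le0.2$. For every fixed split $w>0$ with $w_H+w_A=1$, there is a target $\mu$, depending only on $(w,\alpha,\beta)$, for which the product form has the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item At every $\theta$ where the split's power $\prod_j\Phi(\theta_j\sqrt{w_j}-z)$ is at least $1-\beta$, the power of \STEER\ is strictly above $1-\beta$. Hence at every pair of positive gains, \STEER\ reaches power $1-\beta$ with strictly fewer measurements.
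\item At $\theta_j=\mu_j/\sqrt{w_j}$, it has strictly more power than every fixed split.
\item As $\theta_A\to\infty$ with $\theta_H>0$ fixed, its power tends to $\Phi(\theta_H-z)$, which no level-$\alpha$ procedure exceeds. The same holds with $H$ and $A$ exchanged.
\end{enumerate}
For the equal split, $\mu$ can be taken to be the default target.
\end{theorem}

The split may be Neyman allocation or the output of any pilot. In particular, doing better when one comparison is harder does not require doing worse when the two are balanced. A design that commits before measuring does face that trade-off.

\begin{proposition}[No pilot suffices]
\label{prop:pilot}
In the split model, let $\bar\mu$ be the default product target, and suppose $\Phi(\bar\mu/\sqrt K-z)<1-\beta$. This holds for $K=2$, $\alpha=0.05$, $\beta=0.2$. Let a fixed split be chosen from a free, independent pilot whose laws under different gains are mutually absolutely continuous, and let the decision be $\min_jZ_j(1)\ge z$. Then there are constant gains that satisfy \eqref{eq:nprod} at which the power is below $1-\beta$.
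\end{proposition}

This covers Gaussian pilots of any finite size and any way of stabilizing their estimates.

\begin{theorem}[Bounded outcomes and estimated variances]
\label{thm:finite}
In the selective replay model, condition on a pilot independent of the evaluation tasks. Let outcomes and predictors lie in $[0,1]$, and let $n^{-1/4}\le\varepsilon\le1/3$. Suppose that $\sigma_j(q)\ge\sigma_0>0$ and $|\sigma_j(q)/\widetilde\sigma_j(q)-1|\le\varepsilon$ for all $j$ and $q\in\mathcal Q$. Then Algorithm~\ref{alg} has expected cost at most $nB$, and there is a constant $c=c(K,\alpha,\beta,q_{\min},\sigma_0)$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If some $\Delta_j\le\delta_j$, the false-claim probability is at most $\alpha+c\,\varepsilon\log(1/\varepsilon)$.
\item If all $\Delta_j>\delta_j$ and \eqref{eq:nadd} holds, the additive form has power at least $1-\beta-c\,\varepsilon\log(1/\varepsilon)$. So does the product form under \eqref{eq:nprod}, provided all $\Cov(T-Y_j,T-Y_k)\ge0$.
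\end{enumerate}
\end{theorem}

The error is uniform in the gains, including gains within order $n^{-1/2}$ of their thresholds. With finitely many strata, $\sigma_j^2(q)$ depends on finitely many moments. Any pilot whose size tends to infinity, however slowly, then allows $\varepsilon\to0$ with probability tending to one.

\section{Results}
\label{sec:results}

\subsection{How many measurements are enough?}

\paragraph{Intuition.}
An equal split spends as much on the easy comparison as on the hard one. Under feedback, the two requirements only add.

\paragraph{Setting.}
We take the four cells of the Gaussian study in \cite{kh}, with unit variances, zero thresholds, level $0.05$ and power $0.8$. Then \eqref{eq:nprod} reads $n\ge8.383\,(\Delta_H^{-2}+\Delta_A^{-2})$. Table~\ref{tab} evaluates formulas and involves no simulation.

\begin{table}[ht]
\centering
\small
\caption{Measurements needed for 80\% power, to three significant figures. The last column is a strict upper bound before rounding, and the same rule is used in every row.}
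\label{tab}
\begin{tabular}{lrr}
\toprule
$(\Delta_H,\Delta_A)$ & Equal split & Guarantee for \STEER\\
\midrule
$(0.02,0.02)$ & 41{,}900 & 41{,}900\\
$(0.02,0.05)$ & 30{,}900 & 24{,}300\\
$(0.02,0.10)$ & 30{,}900 & 21{,}800\\
$(0.05,0.10)$ & 4{,}950 & 4{,}190\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Finding.}
The guaranteed saving is 15--29\% in the unbalanced cells. In the balanced cell the equal split is the best fixed design, and \STEER\ still needs strictly fewer measurements. By Theorem~\ref{thm:dom}(c), the actual saving tends to one half as one comparison becomes easy.

\subsection{Scope conditions}

The oracle in \eqref{eq:oracle} minimizes the larger difficulty. A fixed design that maximizes joint power at known gains can do better. It must still give each comparison power $1-\beta$, so it needs at least $(z_{1-\alpha}+z_{1-\beta})^2\mathcal D$ tasks. For two baselines at level $0.05$ and power $0.8$, \eqref{eq:nprod} is within a factor $1.36$ of this number. Theorem~\ref{thm:opt}(b) shows that the stronger benchmark is unattainable under drift. We do not determine whether one design attains it at all constant gains.

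\section{Conclusion}

The oracle replay design depends on the gains, but its guarantee can be had without them. Weighting log variances by each comparison's marginal value delivers the oracle's sample size at ordinary error levels and keeps the decision valid. The pilot is needed only for predictions and variances.

\paragraph{Limitations.}
The exact statements concern the Gaussian model, and we have not optimized the error in Theorem~\ref{thm:finite}. The rule needs replay outcomes to return during the evaluation, and it is tuned to one target power. Theorem~\ref{thm:dom} compares required sample sizes, not whole power curves. The converse excludes randomized verdicts and uses gains that react to the data and the design, so it does not establish optimality at constant gains.

\appendix
\section{Proofs}
\label{app:proofs}

We use It\^o's formula, Girsanov's theorem and Brownian martingale representation in their standard forms \cite{ks}.

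\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:n}}

\paragraph{The level.}
If $\theta_j\le0$ throughout, then $Z_j(1)\le M_j(1)\sim N(0,1)$, because $u_j>0$.

\paragraph{The gains drop out.}
Write $d_j=\theta_ju_j$ for the realized drift and $S=\mu\cdot\nabla V>0$. Let $\rho\mu$ be reachable with witness $u^\star$, so that $d_j/\mu_j\ge\rho u_j/u_j^\star$. Using $x\ge1+\log x$ and then the optimality of $u$ in \eqref{eq:rule},
\begin{equation}
d\cdot\nabla V
=S\sum_jp_j\frac{d_j}{\mu_j}
\ge\rho S\sum_jp_j\frac{u_j}{u_j^\star}
\ge\rho S\Bigl(1+\sum_jp_j\log\frac{u_j}{u_j^\star}\Bigr)
\ge\rho\,\mu\cdot\nabla V.
\label{eq:key}
\end{equation}
The middle inequality is strict unless $u=u^\star$.

\paragraph{The value is a submartingale.}
By \eqref{eq:V}, $\partial_tV+\mu\cdot\nabla V+\frac12\sum_{j,k}C^\circ_{jk}\partial_{jk}V=0$, and the derivatives are bounded on $[0,t]\times\mathbb R^K$ for each $t<1$. It\^o's formula gives
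\begin{equation}
dV(t,Z(t))=\Bigl[(d-\mu)\cdot\nabla V+\sum_{j<k}(C_{jk}-C^\circ_{jk})\,\partial_{jk}V\Bigr]dt+\nabla V\cdot dM.
\label{eq:ito}
\end{equation}
The first term in brackets is nonnegative by \eqref{eq:key}. The second vanishes in cases (i) and (ii). In case (iii), $V(t,\cdot)$ is a multivariate distribution function, so its mixed partial derivatives are nonnegative and so is the second term. Hence $\E V(t,Z(t))$ is nondecreasing in $t$.

Continuity of $Z$ and upper semicontinuity of $g$ give $\limsup_{t\uparrow1}V(t,Z(t))\le g(Z(1))$. By the reverse Fatou lemma, $\E g(Z(1))\ge\E V(t,Z(t))\ge V(0,0)$ for every $t<1$, which is \eqref{eq:main}. For the corollary, both utilities are at most the indicator of the decision, $V(0,0)=1-\beta$, and \eqref{eq:nadd} and \eqref{eq:nprod} say that the default targets are reachable.

\paragraph{The power curve.}
Let $a=(\rho-1)\min_j\mu_j$ and $X=\Phi^{-1}(V)$, and define $\gamma\ge0$ by $\nabla V=\phi(X)\gamma/\sqrt{1-t}$. We claim that
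\[
\|\gamma\|_2\le1\le\|\gamma\|_1.
\]
We have $V=P(N\le y)$, and $\phi(X)\gamma$ is its gradient in $y$, which equals $-\E[N\one\{N\le y\}]$. Among sets of Gaussian measure $\Phi(X)$, a half-space maximizes the integral of a unit linear functional, with value $\phi(X)$. This proves the first inequality. The Gaussian isoperimetric inequality \cite{borell} states that the $e$-neighborhood of a set of measure $\Phi(X)$ has measure at least $\Phi(X+e)$. Thus $P(N\le y+e\one)\ge\Phi(X+e)$ for $e\ge0$, and differentiating at $e=0$ proves the second.

Put $F(t,v)=\Phi\{\Phi^{-1}(v)+a\sqrt{1-t}\}$ and $\phi_a=\phi(X+a\sqrt{1-t})$. At $v=V$,
\[
F_t=-\frac{a\phi_a}{2\sqrt{1-t}},\qquad F_v=\frac{\phi_a}{\phi(X)},\qquad F_{vv}=-\frac{a\sqrt{1-t}\,\phi_a}{\phi(X)^2}.
\]
By \eqref{eq:key}, the drift of $V$ is at least $a\|\nabla V\|_1$. The drift of $F(t,V)$ is therefore at least
\[
\frac{a\phi_a}{2\sqrt{1-t}}\bigl(-1+2\|\gamma\|_1-\|\gamma\|_2^2\bigr)\ge0.
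\]
So $F(t,V)$ is a submartingale with values in $[0,1]$. It starts at \eqref{eq:curve} and tends to zero when $\min_jZ_j(1)<z$. The reverse Fatou lemma finishes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:opt}}
\label{app:opt}

For a predictable path functional $d$ with $\int_0^1\|d\|^2dt$ bounded, let $P^d$ be the law of $Z$ with drift $d$. Since $u>0$, this law arises from the gains $\theta_j=d_j/u_j$. All these laws are equivalent, and
\begin{equation}
\KL(P^d\,\|\,P^{d'})=\tfrac12\,\E^{d}\int_0^1\|d-d'\|^2dt.
\label{eq:kl}
\end{equation}
The gains $\theta_j(t)=\mu_j/u_j(t)$ make $\mu$ reachable, with witness $u(t)$, and produce $P=P^\mu$. Let $G$ be the event that the workflow is declared superior, and let $\pi=P(G)$. We may assume $\pi>0$. Write $\pi_j=\Phi(\mu_j-z)$ and $O_j=\{Z_j(1)\ge z\}$.

\paragraph{A drift that forces the verdict.}
For $\eta>0$, the martingale $\E_P[\one_G+\eta\mid\mathcal F_t]/(\pi+\eta)$ is continuous, bounded away from zero, and at most $1/\pi$. By martingale representation it is the stochastic exponential of $\int b\cdot(dZ-\mu\,dt)$ for a predictable $b$ with $\int\|b\|^2dt<\infty$ almost surely. Set $b$ to zero once this integral reaches a constant $R$. Letting $R\to\infty$ and then $\eta\to0$, we obtain a sequence of laws $Q=P^{\mu+b}$ whose densities with respect to $P$ converge boundedly in probability to $\one_G/\pi$. All limits below are along this sequence. In particular,
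\[
Q(G)\to1,\qquad\KL(Q\,\|\,P)\to\log(1/\pi).
\]

\paragraph{One null for each comparison.}
Let $P_j$ have drift $\mu_j$ in coordinate $j$, and drift $\mu_k+b_k$ in each coordinate $k\ne j$. Let $P_j^0$ be the same, but with drift zero in coordinate $j$. Then $P_j^0$ is a null law, so $P_j^0(G)\le\alpha=P_j^0(O_j)$. Also $dP_j/dP_j^0=\exp\{\mu_jZ_j(1)-\mu_j^2/2\}$, and $Z_j(1)\sim N(\mu_j,1)$ under $P_j$. Subtracting the nonnegative quantity $e^{\mu_jz-\mu_j^2/2}\{P_j^0(O_j)-P_j^0(G)\}$ from $P_j(O_j)-P_j(G)$ gives
\begin{equation}
\pi_j-P_j(G)\ \ge\ \E_{P_j}\Bigl[|\one_{O_j}-\one_G|\,\bigl|1-e^{-\mu_j(Z_j(1)-z)}\bigr|\Bigr]\ \ge\ 0.
\label{eq:np}
\end{equation}

\paragraph{The entropies add.}
By \eqref{eq:kl}, $\KL(Q\|P)=\sum_j\KL(Q\|P_j)$. For any event $J$, data processing gives
\begin{equation}
\KL(Q\,\|\,P_j)\ge Q(J)\log\frac1{P_j(J)}-\mathrm{Ent}\{Q(J)\},
\label{eq:dp}
\end{equation}
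where $\mathrm{Ent}$ is the binary entropy. Take $J=G$, sum over $j$, and use \eqref{eq:np}:
\begin{equation}
\log\frac1\pi\ \ge\ \limsup\sum_j\log\frac1{P_j(G)}\ \ge\ \sum_j\log\frac1{\pi_j}.
\label{eq:sum}
\end{equation}
Thus $\pi\le\pi_\mu$, which is (a).

\paragraph{Two targets.}
If $\pi<\pi_\mu$, the same gains prove (b). Otherwise equality holds in \eqref{eq:sum}, so $P_j(G)\to\pi_j$ for each $j$. The law of $Z_j(1)$ under $P_j$ is fixed and continuous, so \eqref{eq:np} forces $P_j(G\setminus O_j)\to0$. The divergences are bounded, so \eqref{eq:dp} gives $Q(G\setminus O_j)\to0$, that is, $P(G\setminus O_j)=0$. Since $P(G)=P(\bigcap_jO_j)$, we conclude that $G=\bigcap_jO_j$ almost surely.

Let $V_\mu$ and $V_{\mu'}$ be the product-form values at time $1/2$. Some $j$ has $\mu_j'<\mu_j$. Taking the other coordinates large shows that $V_{\mu'}<V_\mu$ on a nonempty open set. Use drift $\mu$ until time $1/2$, and switch to $\mu'$ exactly when $Z(1/2)$ lies in that set. The power is $\E_P\min(V_\mu,V_{\mu'})<\pi_\mu$.

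\paragraph{Moving budget across time.}
Suppose $d'$ and $d$ differ only in coordinate $j$, by $e(t)$ with $\int_0^1e^2dt\le a^2$ for a constant $a>0$. Then
\begin{equation}
P^d(G)\le\alpha\quad\Longrightarrow\quad P^{d'}(G)\le\Phi(a-z).
\label{eq:np2}
\end{equation}
To see this, append a unit-variance normal observation, with conditional mean $0$ under $P^d$ and $(a^2-\int e^2dt)^{1/2}$ under $P^{d'}$. Exponential martingales show that the total log likelihood ratio is $N(-a^2/2,a^2)$ under $P^d$, and the Neyman--Pearson lemma applies.

For $u(t)\in\lambda(t)\mathcal U$, take $\theta_j=\lambda\mu_j/u_j$, so that $\mu$ is reachable with witness $u/\lambda$. Repeat the proof of (a) with reference drift $\lambda(t)\mu$, using \eqref{eq:np2} to obtain $P_j(G)\le\pi_j$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:dom}}

\paragraph{The target.}
Let $L=-\log(1-\beta)$. For $0<\ell\le L$, define $d(\ell)$ by $\Phi\{d(\ell)-z\}=e^{-\ell}$, and put $f(\ell)=d(\ell)^{-2}$. Write $x=d(\ell)-z$. Since $d'=-1/h(x)$ and $h'=-h(x+h)$,
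\begin{equation}
f'=\frac{2}{d^3h(x)}>0,\qquad
(\log f')'=-\frac{k(x)}{h(x)},\qquad
k(x)=x+h(x)-\frac3{x+z}.
\label{eq:f}
\end{equation}
Choose $\ell^\circ\in(0,L)$ such that $\mu=(d(\ell^\circ),d(L-\ell^\circ))$ satisfies
\begin{equation}
\frac{\mu_H\,h(\mu_H-z)}{\mu_A\,h(\mu_A-z)}=\frac{w_H}{w_A}.
\label{eq:foc}
\end{equation}
This is possible because the left side is continuous in $\ell^\circ$, with limits $0$ and $\infty$ at the endpoints. For the equal split take $\ell^\circ=L/2$. In all cases $\pi_\mu=1-\beta$.

\paragraph{The target is reachable wherever the split succeeds.}
Let $\Gamma(\ell)=w_H\mu_H^2f(\ell)+w_A\mu_A^2f(L-\ell)$. Then $\Gamma(\ell^\circ)=1$, and $\Gamma'(\ell^\circ)=0$ by \eqref{eq:f} and \eqref{eq:foc}. To prove $\Gamma\le1$, it suffices to show that $f'(\ell)/f'(L-\ell)$ is decreasing. By \eqref{eq:f}, this follows from
\begin{equation}
\frac{k(x_1)}{h(x_1)}+\frac{k(x_2)}{h(x_2)}>0
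\quad\text{whenever }x_1\le x_2\text{ and }\Phi(x_1)\Phi(x_2)=1-\beta.
\label{eq:curv}
\end{equation}
The function $k$ is increasing for $x>0$, since $-1<h'<0$. Our assumptions give $z>1.64$, $x_1>0.84$ and $x_2>1.2$. As $h(0.84)>0.35$,
\[
k(x_1)>0.84+0.35-3/2.48>-0.02,\qquad k(x_2)>1.2-3/2.84>0.14.
\]
Together with $h(x_2)\le h(x_1)$, this proves \eqref{eq:curv}.

Now suppose the split has power at least $1-\beta$ at $\theta$. Then $\theta>0$, and $\ell_j=-\log\Phi(\theta_j\sqrt{w_j}-z)$ satisfies $\ell_H+\ell_A\le L$. Hence
\[
\sum_j\frac{\mu_j^2}{\theta_j^2}=\sum_jw_j\mu_j^2f(\ell_j)\le\Gamma(\ell_H)\le1,
\]
so $\mu$ is reachable with $u_j^\star=\mu_j/\theta_j$.

\paragraph{Strict improvement.}
Under \STEER, $u_H^2/u_A^2=\mu_Hh(y_H)/\{\mu_Ah(y_A)\}$. For $0<t<1$ this ratio has no atoms, because $Z(t)$ has a density and $h$ is strictly decreasing. Thus $u(t)\ne u^\star$ almost surely, \eqref{eq:key} is strict, and by \eqref{eq:ito} the power exceeds $1-\beta$. The power is continuous in $\theta$ by \eqref{eq:kl} and Pinsker's inequality, so it remains above $1-\beta$ at a slightly smaller sample size. This proves (a).

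For $\theta>0$, the map $v\mapsto\sum_j\log\Phi(\theta_j\sqrt{v_j}-z)$ is strictly concave on the simplex. At $\theta_j=\mu_j/\sqrt{w_j}$, equation \eqref{eq:foc} is its first-order condition at $v=w$. So the best fixed split has power $1-\beta$ there, and (b) follows from (a).

\paragraph{One easy comparison.}
The upper bound in (c) is \eqref{eq:np2} with $e=\theta_Hu_H$. For the limit, fix $R>0$ and $0<\eta<1/3$, and work on the event $\sup_{t,j}|M_j(t)|\le R$. Let $U(t)=\int_0^tu_A$, so that $Z_A=\theta_AU+M_A$. For $t\le1-\eta$, $y_H$ is bounded independently of $\theta_A$. If also $U(t)\ge\eta$, then $y_A\to\infty$ uniformly as $\theta_A\to\infty$, and so $u_A\le\eta$ for large $\theta_A$. Therefore $U(1)\le3\eta$. Since $u_H\ge1-u_A$, we get $Z_H(1)\ge(1-3\eta)\theta_H+M_H(1)$.

If $Z_A(1)<z$, then $\theta_AU(1)\le z+R$. In that case $y_A$ is also bounded on $[0,1/2]$, so $u_A$ is bounded below there independently of $\theta_A$. For large $\theta_A$ this contradicts $\theta_AU(1)\le z+R$. Let $\theta_A\to\infty$, then $R\to\infty$ and $\eta\to0$. \hfill$\square$

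\subsection{Proof of Proposition~\ref{prop:pilot}}

Suppose the power is at least $1-\beta$ whenever $\theta>0$ and $\sum_j\bar\mu^2/\theta_j^2\le1$. At $\theta_j=\bar\mu\sqrt K$, strict concavity and symmetry make the equal split the unique maximizer of power, with value $1-\beta$. The pilot must therefore select the equal split almost surely at these gains. By absolute continuity it does so at all gains. Now let $\theta_1\downarrow\bar\mu$, with the other gains large enough to keep the constraint. The power is at most $\Phi(\theta_1/\sqrt K-z)$, which eventually falls below $1-\beta$, a contradiction. In the stated numerical case, $\Phi(\bar\mu/\sqrt2-z)\approx0.66$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:finite}}

Each rule lies in $\mathcal Q$ and is chosen before its task is seen, which gives the cost bound. Below, $c$ denotes constants with the stated dependence. Given the past, step $i$ adds $\xi/\sqrt n+d/n$ to $Z$, where
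\[
\xi_j=\frac{\psi_j-\Delta_j}{\widetilde\sigma_j(q)},\qquad d_j=\frac{\sqrt n(\Delta_j-\delta_j)}{\widetilde\sigma_j(q)}.
\]
Since $|\psi_j|\le1+1/q_{\min}$, all $\sigma_j$ and $\widetilde\sigma_j$ lie in $[1/c,c]$. Conditionally on the past, $\E\xi=0$, $\|\xi\|\le c$ and $|\E\xi_j^2-1|\le3\varepsilon$.

\paragraph{The smoothed value.}
Let $v_i=1-i/n+\varepsilon^2$. Let $V_i(x)$ be $1-\sum_j\Phi(-y_j)$ or $\prod_j\Phi(y_j)$, according to the form, where $y_j=\{x_j+(1-i/n)\bar\mu-z-r\}/\sqrt{v_i}$. It is nondecreasing, and its derivatives of order $k\le3$ are bounded by $cv_i^{-k/2}$. With $\mu=\bar\mu\one$ and $N\sim N(0,I)$,
\begin{equation}
V_{i-1}(x)=\E V_i(x+N/\sqrt n+\mu/n).
\label{eq:semi}
\end{equation}
We have $V_0(0)\ge1-\beta-cr$. Since $\Phi\{-\log(1/\varepsilon)\}\le2\varepsilon\le2r$, we also have $V_n(x)\le\one\{\min_jx_j\ge z\}+2r$.

\paragraph{One step.}
Let $x$ be the position before step $i$. The weights in Algorithm~\ref{alg} are proportional to $\nabla V_i(x)$. If $q^\star$ is the oracle rule, then $n\ge\bar\mu^2\mathcal D$ gives
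\[
d_j\ge d_j':=(1-\varepsilon)\,\bar\mu\,\widetilde\sigma_j(q^\star)/\widetilde\sigma_j(q),\qquad\|d'\|\le c.
\]
The argument of \eqref{eq:key}, with $u_j=1/\widetilde\sigma_j(q)$, yields $d'\cdot\nabla V_i(x)\ge(1-\varepsilon)\mu\cdot\nabla V_i(x)$. By monotonicity we may replace $d$ by the bounded vector $d'$, which is what makes the error uniform in the gains.

Expand $\E V_i(x+\xi/\sqrt n+d'/n)$ and \eqref{eq:semi} to second order at $x$. The terms $\E[\xi_j\xi_k]\,\partial_{jk}V_i$ with $j\ne k$ vanish in the additive form and are nonnegative in the product form. Subtracting the two expansions gives
\begin{equation}
\E V_i(x+\xi/\sqrt n+d/n)-V_{i-1}(x)\ \ge\ -c\Bigl\{\frac{\varepsilon}{n\sqrt{v_i}}+\frac{\varepsilon}{nv_i}+\frac1{n^2v_i}+\frac1{(nv_i)^{3/2}}\Bigr\}.
\label{eq:step}
\end{equation}

\paragraph{Summing the errors.}
Comparison with integrals, using $n^{-1/2}\le\varepsilon^2$, gives
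\[
\frac1n\sum_iv_i^{-1/2}\le c,\qquad
\frac1n\sum_iv_i^{-1}\le c\log(1/\varepsilon),\qquad
\frac1n\sum_iv_i^{-3/2}\le c/\varepsilon.
\]
The errors in \eqref{eq:step} therefore total at most $cr$. Telescoping proves (b).

\paragraph{The false-claim rate.}
Suppose $\Delta_j\le\delta_j$, so that $d_j\le0$. Put $V_i^0(x_j)=\Phi\{(x_j-z+r)/\sqrt{v_i}\}$, which satisfies \eqref{eq:semi} with $\mu=0$. Replacing $d_j$ by zero can only increase $V_i^0$. The same expansion then bounds its expected increment from above by the error in \eqref{eq:step}. For the final statistic $Z_j$,
\[
P(Z_j\ge z)\le\E V_n^0(Z_j)+2r\le V_0^0(0)+cr\le\alpha+cr,
\]
which is (a). \hfill$\square$

\end{document}
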